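\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\M}{\mathbf{M}}
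\newcommand{\PP}{\mathbf{P}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Ups}{\bm{\Upsilon}}
\newcommand{\bPhi}{\bm{\Phi}}

\begin{document}

\title{Taylor-like Approximation of Lexicographically Smooth Functions via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the Taylor-like theorem of Stechlinski, Eisa, and Abdelfattah, which approximates a lexicographically smooth function to first order by a lexicographic directional derivative. The proof starts from the definitions and consists of one translation identity and a finite covering of the unit sphere. It invokes neither Nesterov's linearity theorem nor any rule of lexicographic calculus. The same identity justifies the lexicographic sensitivity rank condition (L-SERC) without least squares: if the L-SERC matrix has full column rank, then no other nearby parameter on the probing ray reproduces the reference output. An example shows that two other points of the ray may still share an output. This is ruled out locally when the right-hand side functions are semismooth and the vector field has an integrable Lipschitz bound near the reference trajectory.
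\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{dentifiability} asks whether the parameters of a model can be recovered from its output, and observability asks the same of its initial state \cite{bellman,hermann}. The models of interest here have the form
\begin{subequations}\label{eq:sys}
\begin{align}
\dot{\x}(t)&=\f(\x(t),\uu(t),\bth),\quad \x(t_0)=\f_0(\bth),\\
\y(t)&=\h(\x(t),\uu(t),\bth).
\end{align}
\end{subequations}
The state $\x$, input $\uu$, and parameter $\bth$ range over open connected sets $D_x\subseteq\real^{n_x}$, $D_u\subseteq\real^{n_u}$, and $\Theta\subseteq\real^{n_p}$, and the output $\y$ lies in $\real^{n_y}$.

When the right-hand side (RHS) functions $\f$, $\f_0$, and $\h$ are smooth, a standard local test computes the rank of a matrix of sampled output sensitivities \cite{miao}. Stechlinski, Eisa, and Abdelfattah \cite{SEA} carried this test over to RHS functions that are lexicographically smooth (L-smooth) in the sense of Nesterov \cite{nesterov}. They based their lexicographic sensitivity rank condition (L-SERC) on a Taylor-like theorem \cite[Theorem II.1]{SEA} for the lexicographic directional derivative (LD-derivative) of Khan and Barton \cite{KB15}. The test has since been extended to differential-algebraic systems \cite{AES25}, and the Taylor-like theorem has been applied in averaging theory \cite{AES26}.\footnote{All numbering and comments concerning \cite{SEA} refer to its arXiv version. We have not compared the text of the journal version.}

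The proof of the Taylor-like theorem in \cite{SEA} imports three results: Nesterov's theorem that repeated directional differentiation along a spanning set ends in a linear map, the matrix equation relating that map to the LD-derivative, and the fact that later differentiations preserve the value at the first direction. It derives a lemma from these and then argues by contradiction with a three-term estimate. The shortest alternative we know is to quote the matrix equation together with the approximation property of directional derivatives \cite{shapiro,scholtes}, but this leaves all of the work in the cited results.

Here, the three imported results and the lemma are replaced by one identity, whose induction step is a single rescaling. The theorem follows by evaluating the identity at a null vector of the directions matrix and covering the unit sphere by finitely many balls. The underlying facts are due to the authors just cited (see Remark~\ref{rem:credit}); the contribution is a shorter route from the definitions to the theorem.

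The identity also reduces the proof of the L-SERC theorem \cite[Theorem III.8]{SEA} to a few lines. The conclusion of that theorem can be read in three ways. We prove it as printed, and in the sense of its original proof, namely that the reference parameter is distinguished from nearby points of the probing ray. The third reading, local injectivity on the ray, is false for general L-smooth systems. We prove it for semismooth RHS functions under an integrable Lipschitz bound.

Section~\ref{sec:taylor} contains the complete proof of the Taylor-like theorem, and Section~\ref{sec:serc} treats the rank test. Section~\ref{sec:computed}, on which those two sections do not depend, justifies the test directly from the sensitivity equations and covers the semismooth case. Section~\ref{sec:end} concludes.

\section{Taylor-like Approximation from a Translation Identity}\label{sec:taylor}

We begin with the definitions. Norms are Euclidean, $\II_n$ is the identity matrix, and $(\M,\PP)$ denotes $\M$ stacked on top of $\PP$. Let $X\subseteq\real^n$ be open, let $\f:X\to\real^m$, and write
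\[
\f'(\x_0;\vv)=\lim_{\alpha\downarrow0}\frac{\f(\x_0+\alpha\vv)-\f(\x_0)}{\alpha}.
\]
The function $\f$ is \emph{L-smooth} at $\x_0\in X$ \cite{nesterov} if it is Lipschitz near $\x_0$ and, for every $k$ and every $\M=[\mm_1\ \cdots\ \mm_k]\in\real^{n\times k}$, the maps
\[
\f^{(0)}=\f'(\x_0;\cdot),\qquad
\f^{(j)}=[\f^{(j-1)}]'(\mm_j;\cdot),\quad 1\le j\le k,
\]
exist on $\real^n$. Its \emph{LD-derivative} \cite{KB15} is the matrix
\[
\f'(\x_0;\M)=[\f^{(0)}(\mm_1)\ \ \cdots\ \ \f^{(k-1)}(\mm_k)].
\]
As a directional derivative, each $\f^{(j)}$ is positively homogeneous. A Lipschitz constant of $\f$ near $\x_0$ passes to limits of difference quotients, and hence to each $\f^{(j)}$.

The following is \cite[Theorem II.1]{SEA}, where it is stated with $m=n$.

\begin{theorem}\label{thm:taylor}
If $\f:X\to\real^m$ is L-smooth at $\x_0\in X$, then
\begin{equation}\label{eq:taylor}
\lim_{\dd\to\zero}\frac{\|\f(\x_0+\dd)-\f(\x_0)-\f'(\x_0;[\dd\ \ \II_n])\,(0,\dd)\|}{\|\dd\|}=0.
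\end{equation}
\end{theorem}

The proof rests on the next identity.

\begin{lemma}\label{lem:id}
Let $\f$ be L-smooth at $\x_0$ and let $\M\in\real^{n\times k}$. For all $\vv\in\real^n$ and $\cc\in\real^k$,
\begin{equation}\label{eq:id}
\f^{(k)}(\vv+\M\cc)=\f^{(k)}(\vv)+\f'(\x_0;\M)\,\cc.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ (no columns) being trivial. Write $\M=[\PP\ \ \mm]$, $\cc=(\bb,s)$, and $\g=\f^{(k-1)}$. Take $\alpha>0$ so small that $1+\alpha s>0$, and put $\beta=\alpha/(1+\alpha s)$. The induction hypothesis and the homogeneity of $\g$ give
\begin{align*}
&\g(\mm+\alpha(\vv+\M\cc))\\
&\qquad=(1+\alpha s)\,\g(\mm+\beta\vv)+\alpha\,\f'(\x_0;\PP)\,\bb.
\end{align*}
Subtract $\g(\mm)$ and divide by $\alpha$. The right side becomes
\[
\frac{\g(\mm+\beta\vv)-\g(\mm)}{\beta}
+\underbrace{s\,\g(\mm)+\f'(\x_0;\PP)\,\bb}_{=\,\f'(\x_0;\M)\,\cc},
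\]
and letting $\alpha\downarrow0$ yields \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:taylor}]
The matrix $\M=[\dd\ \ \II_n]$ annihilates $\cc=(1,-\dd)$. By \eqref{eq:id}, so does $\f'(\x_0;\M)$. That is,
\begin{equation}\label{eq:key}
\f'(\x_0;[\dd\ \ \II_n])\,(0,\dd)=\f'(\x_0;\dd).
\end{equation}
Thus, for $\dd=\alpha\vv$ with $\alpha>0$ and $\|\vv\|=1$, the quotient in \eqref{eq:taylor} is the norm of
\[
\rr_\alpha(\vv)=\frac{\f(\x_0+\alpha\vv)-\f(\x_0)}{\alpha}-\f'(\x_0;\vv).
\]
If $\f$ is $L$-Lipschitz near $\x_0$, then $\rr_\alpha$ is $2L$-Lipschitz on the unit sphere for all small $\alpha$. Given $\epsilon>0$, cover the sphere by finitely many $\epsilon$-balls centered at unit vectors $\vv_i$. Then
\[
\sup_{\|\vv\|=1}\|\rr_\alpha(\vv)\|\le 2L\epsilon+\max_i\|\rr_\alpha(\vv_i)\|.
\]
The maximum tends to zero as $\alpha\downarrow0$, by the definition of $\f'(\x_0;\vv_i)$. Since $\epsilon$ is arbitrary, \eqref{eq:taylor} follows.
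\end{proof}

The lexicographic derivative (L-derivative) played no part above, but it is easily recovered. If $\M$ has a right inverse $\mathbf{R}$, then \eqref{eq:id} gives $\f^{(k)}(\w)=\f'(\x_0;\M)\mathbf{R}\w$ for all $\w$. So $\f^{(k)}$ is linear, and its matrix is by definition the L-derivative $\mathbf{J}_{\rm L}\f(\x_0;\M)$. Taking $\M=[\dd\ \ \II_n]$ and $\mathbf{R}=(\zero_{1\times n},\II_n)$ turns Theorem~\ref{thm:taylor} into \cite[Corollary II.2]{SEA}.

\begin{corollary}
If $\f$ is L-smooth at $\x_0$, then, as $\dd\to\zero$,
\[
\f(\x_0+\dd)=\f(\x_0)+\mathbf{J}_{\rm L}\f(\x_0;[\dd\ \ \II_n])\,\dd+o(\|\dd\|).
\]
\end{corollary}

\begin{remark}
The proof of \eqref{eq:key} shows that $\f'(\x_0;\M)\cc=\f'(\x_0;\dd)$ whenever $\M$ has first column $\dd$ and $\M\cc=\dd$. Any such pair may therefore be used in \eqref{eq:taylor}. This includes the expansion in a subset of the variables in \cite[Proposition 2.2]{AES26}.
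\end{remark}

\begin{example}
Let $f(\x)=\|\x\|$, $\x_0=\zero$, and $\dd\ne\zero$. Then $f^{(0)}=f$, and $f^{(1)}(\vv)=\dd^{\rm T}\vv/\|\dd\|$ is already linear, so
\[
f'(\zero;[\dd\ \ \II_n])=\big[\,\|\dd\|\quad \dd^{\rm T}/\|\dd\|\,\big].
\]
Both sides of \eqref{eq:key} equal $\|\dd\|$. The last $n$ columns vary with the direction of $\dd$, a dependence that the estimates in \cite[Appendix A]{SEA} suppress. By applying \eqref{eq:key} before estimating, we never have to compare these columns for two different directions.
\end{example}

\begin{remark}\label{rem:credit}
Both steps have well-known antecedents. Nesterov \cite{nesterov} showed that each differentiation adds a direction along which the map is linear, and the equation $\f'(\x_0;\M)=\mathbf{J}_{\rm L}\f(\x_0;\M)\M$ is given by Khan and Barton \cite{KB15}. Identity \eqref{eq:id} merges these facts. Because it is written in terms of the coefficients $\cc$, it serves as its own induction hypothesis and needs no rank condition on $\M$. The second step is the classical fact that a locally Lipschitz, directionally differentiable map on $\real^n$ is Bouligand differentiable (see \cite{shapiro} and \cite[Theorem 3.1.2]{scholtes}), proved by the usual equicontinuity argument.
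\end{remark}

\section{The Rank Condition for Identifiability and Observability}\label{sec:serc}

We now turn to \eqref{eq:sys}, under the standing hypotheses of \cite{SEA}.

\begin{assumption}\label{ass:main}
The functions $\f$, $\f_0$, and $\h$ are L-smooth at every point of their domains. For a fixed $\uu^*\in L^1([t_0,t_f],D_u)$ and $\bth^*\in\Theta$, there is an absolutely continuous solution $\x^*$ of \eqref{eq:sys} on $[t_0,t_f]$.
\end{assumption}

Let $\y_t(\bth)$ be the output at time $t$ for the input $\uu^*$. Fix sampling times $t_0,\dots,t_N\in[t_0,t_f]$ and a probing direction $\dd\in\real^{n_p}$, and put
\[
\bPhi(\bth)=(\y_{t_0}(\bth),\dots,\y_{t_N}(\bth)),\qquad \bth_\alpha=\bth^*+\alpha\dd.
\]

\begin{definition}[\cite{SEA}]\label{def:serc}
When each $\y_{t_i}$ is L-smooth at $\bth^*$, the \emph{L-SERC matrix} $\Ups_{\dd}$ is obtained by stacking the matrices $\y_{t_i}'(\bth^*;[\dd\ \ \II_{n_p}])$ and deleting the first column. The system is \emph{L-SERC identifiable} at $\bth^*$ in the direction $\dd$ if this matrix has rank $n_p$.
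\end{definition}

Call two parameters \emph{distinguishable} if their outputs differ at some time in $[t_0,t_f]$. Three conclusions need to be kept apart.
\begin{itemize}
\item[(P0)] There are a neighborhood $W$ of $\bth^*$ and a connected set $V\subseteq\Theta$ containing $\bth^*$ such that distinct points of $W\cap V$ are distinguishable.
\item[(P1)] For some $\epsilon>0$, every $\bth_\alpha\ne\bth^*$ with $0\le\alpha<\epsilon$ is distinguishable from $\bth^*$.
\item[(P2)] For some $\epsilon>0$, distinct points of $\{\bth_\alpha:0\le\alpha<\epsilon\}$ are distinguishable.
\end{itemize}
Property (P0) is \emph{partial structural identifiability} \cite[Definition III.6]{SEA}, the stated conclusion of \cite[Theorem III.8]{SEA}. It always holds with $V=\{\bth^*\}$. The substance of that theorem is (P1), which is what its least squares proof addresses. Property (P2) is asserted in the text preceding the theorem. The next result gives (P1) with an explicit constant.

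\begin{theorem}\label{thm:serc}
Let Assumption~\ref{ass:main} hold, and let \eqref{eq:sys} be L-SERC identifiable at $\bth^*$ in the direction $\dd$. Let $\sigma>0$ be the least singular value of $\Ups_{\dd}$. Then, for all sufficiently small $\alpha\ge0$,
\begin{equation}\label{eq:bound}
\|\bPhi(\bth_\alpha)-\bPhi(\bth^*)\|\ge\tfrac{\sigma}{2}\|\bth_\alpha-\bth^*\|.
\end{equation}
In particular, (P1) holds as well as (P0).
\end{theorem}

\begin{proof}
For $\dd=\zero$ there is nothing to prove. Otherwise, \eqref{eq:key} applied to each $\y_{t_i}$ gives
\begin{equation}\label{eq:ray}
\lim_{\alpha\downarrow0}\frac{\bPhi(\bth_\alpha)-\bPhi(\bth^*)}{\alpha}=\Ups_{\dd}\,\dd.
\end{equation}
Since $\|\Ups_{\dd}\dd\|\ge\sigma\|\dd\|>0$, \eqref{eq:bound} follows.
\end{proof}

\begin{remark}
We record two consequences.
\begin{itemize}
\item By \eqref{eq:ray}, the weaker condition $\Ups_{\dd}\dd\ne\zero$ already implies (P1). This vector is exactly the column deleted in Definition~\ref{def:serc}.
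\item The observability test is the case in which $\f_0(\bth)=\bth$, $n_p=n_x$, and $\f$ and $\h$ do not depend on $\bth$.
\end{itemize}
\end{remark}

The hypotheses of Theorem~\ref{thm:serc} do not imply (P2), as a textbook function \cite[Chapter 9, Exercise 16]{rudin} shows.

\begin{example}\label{ex:osc}
Consider $\dot x=0$, $x(t_0)=\theta$, and $y=h(x)$ at $\theta^*=0$, where
\[
h(x)=x+2x^2\sin(1/x),\qquad h(0)=0.
\]
The function $h$ is differentiable everywhere with locally bounded derivative, so it is L-smooth. Since $h'(0)=1$, the matrix $\Ups_d$ is a column of ones for every $d$. However, for each integer $j\ne0$,
\[
h'\big(1/(j\pi)\big)=1-2(-1)^j,
\]
which alternates between $-1$ and $3$. Hence the continuous function $h$ is not monotone, and so not injective, on any nondegenerate interval containing $0$. Thus (P2) fails for every $d\ne0$, and $V=\{0\}$ is the only set for which (P0) holds.
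\end{example}

\section{Working Directly with the Sensitivity System}\label{sec:computed}

In practice, the L-SERC matrix is computed from an ODE. Put $\bar\f_t(\x,\bth)=\f(\x,\uu^*(t),\bth)$, define $\bar\h_t$ likewise, and let $\pp_0(t)=(\x^*(t),\bth^*)$ and $\M=[\dd\ \ \II_{n_p}]$. In this notation, the sensitivity system of \cite{SEA} is
\begin{equation}\label{eq:sens}
\begin{aligned}
\dot\X&=\bar\f_t'(\pp_0;(\X,\M)),\qquad \X(t_0)=\f_0'(\bth^*;\M),\\
\Y&=\bar\h_t'(\pp_0;(\X,\M)).
\end{aligned}
\end{equation}
Given a solution with $\X$ absolutely continuous, form $\widehat\Ups_{\dd}$ by stacking the $\Y(t_i)$ and deleting the first column.

In \cite{SEA}, the L-smoothness of $\y_t$ and the equality $\widehat\Ups_{\dd}=\Ups_{\dd}$ are obtained from a theorem of Khan and Barton \cite[Theorem 4.2]{KB14}. Lemma~\ref{lem:id} lets us justify the computed test without that theorem. We do need its Lipschitz hypothesis, in the following form.

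\begin{assumption}\label{ass:lip}
There are $\rho>0$ and an integrable function $\ell$ such that, for each $t\in[t_0,t_f]$, the map $\bar\f_t$ is defined and $\ell(t)$-Lipschitz on the ball of radius $\rho$ about $\pp_0(t)$.
\end{assumption}

This follows from Assumption~\ref{ass:main} if $\uu^*$ stays in a compact subset of $D_u$, or if $\f$ is affine in $\uu$. It cannot simply be dropped. For $\dot x=\theta+\theta^2u^2$, $x(0)=0$, and $y=x$, with $u^*(t)=t^{-1/2}$ on $(0,1]$ and $\theta^*=0$, system \eqref{eq:sens} gives $\Y(t)=t\,[d\ \ 1]$. The rank test is passed, yet the state equation has no solution for $\theta\ne0$.

A locally Lipschitz, directionally differentiable map $\g$ is \emph{semismooth} if, at each point $\pp$ of its domain,
\begin{equation}\label{eq:semi}
\g'(\pp+\vv;\vv)-\g'(\pp;\vv)=o(\|\vv\|)\quad\text{as }\vv\to\zero.
\end{equation}
This class contains the $C^1$, convex, and piecewise $C^1$ functions and is closed under composition \cite[Section 7.4]{FP}.

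\begin{proposition}\label{prop:computed}
Let Assumptions~\ref{ass:main} and \ref{ass:lip} hold, and let $(\X,\Y)$ solve \eqref{eq:sens} on $[t_0,t_f]$ with $\operatorname{rank}\widehat\Ups_{\dd}=n_p$.
\begin{itemize}
\item[(i)] Property (P1) holds, and so does \eqref{eq:bound} for small $\alpha\ge0$, with $\sigma$ the least singular value of $\widehat\Ups_{\dd}$.
\item[(ii)] If $\f$, $\f_0$, and $\h$ are also semismooth, then (P2) holds.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:proof}. Its first step uses Lemma~\ref{lem:id} to reduce the problem to the first column of \eqref{eq:sens}. The other steps are a standard Gronwall argument, in the spirit of Pang and Stewart \cite{PS}, who showed that ODE solutions inherit Bouligand differentiability and semismoothness (see also \cite{KB14}).

\section{Concluding Remarks}\label{sec:end}

Every linear relation among the columns of a directions matrix also holds among the columns of the LD-derivative. For $[\dd\ \ \II_n]$, this identifies the Taylor-like term with the ordinary directional derivative, and both the approximation theorem and the L-SERC theorem follow quickly. A full-rank L-SERC matrix separates the reference parameter from nearby points of the probing ray. Separating those points from one another requires more than L-smoothness, and semismoothness together with Assumption~\ref{ass:lip} is enough. It would be useful to examine the same distinction for the differential-algebraic test of \cite{AES25}.

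\appendices

\section{Proof of Proposition~\ref{prop:computed}}\label{app:proof}

We may assume $\dd\ne\zero$. Let $K=\exp\int_{t_0}^{t_f}\ell\,dt$, and let $\pp_\alpha(t)=(\x(t;\bth_\alpha),\bth_\alpha)$. On the balls of Assumption~\ref{ass:lip}, we have $\|\bar\f_t\|\le\|\dot\x^*(t)\|+\rho\ell(t)$ for almost every $t$, so Carath\'eodory's theorem gives a unique local solution for small $\alpha$. While it stays in these balls, Gronwall's inequality gives
\[
\|\pp_\alpha(t)-\pp_0(t)\|\le K\|\pp_\alpha(t_0)-\pp_0(t_0)\|=O(\alpha).
\]
Hence $\pp_\alpha$ exists on all of $[t_0,t_f]$ for small $\alpha\ge0$.

\emph{Step 1: the deleted column is $\widehat\Ups_{\dd}\dd$.} If $\g$ is L-smooth at $\pp$ and $L$-Lipschitz near $\pp$, then \eqref{eq:id} gives
\[
\|\g'(\pp;\PP)\cc\|=\|\g^{(k)}(\PP\cc)\|\le L\|\PP\cc\|
\]
for every matrix $\PP$ with $k$ columns and every $\cc\in\real^k$. Take $\cc=(1,-\dd)$, so that $\M\cc=\zero$. Applying the inequality to $\f_0$ and $\bar\f_t$ in \eqref{eq:sens} yields $\X(t_0)\cc=\zero$ and $\|\dot\X\cc\|\le\ell\|\X\cc\|$ almost everywhere. Thus $\X\cc\equiv\zero$ by Gronwall's inequality. Applying it to $\bar\h_t$ now gives $\Y\cc\equiv\zero$, which is the claim.

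\emph{Step 2: proof of (i).} Let $\w(t)$ be the first column of $(\X(t),\M)$. For $0\le\beta<\alpha$, put $\delta=\alpha-\beta$ and
\begin{align*}
\ee&=(\pp_\alpha-\pp_\beta)/\delta-\w,\\
\rr_f&=\frac{\bar\f_t(\pp_\beta+\delta\w)-\bar\f_t(\pp_\beta)}{\delta}-\bar\f_t'(\pp_0;\w),\\
\rr_0&=\frac{\f_0(\bth_\beta+\delta\dd)-\f_0(\bth_\beta)}{\delta}-\f_0'(\bth^*;\dd).
\end{align*}
Define $\rr_h$ like $\rr_f$, with $\bar\h_t$ in place of $\bar\f_t$. Since $\w$ is bounded, all arguments of $\bar\f_t$ lie in the ball of Assumption~\ref{ass:lip} when $\alpha$ is small.

The parameter block of $\ee$ is zero, and $\pp_\alpha=\pp_\beta+\delta\w+\delta\ee$. The first column of \eqref{eq:sens} therefore gives $\|\ee(t_0)\|=\|\rr_0\|$ and $\|\dot\ee\|\le\ell\|\ee\|+\|\rr_f\|$ almost everywhere. Consequently,
\begin{equation}\label{eq:gronwall}
\max_t\|\ee(t)\|\le K\Big(\|\rr_0\|+\int_{t_0}^{t_f}\|\rr_f\|\,dt\Big),
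\end{equation}
where $\|\rr_f\|\le2\ell\|\w\|$. At each fixed $t$, the local Lipschitz continuity of $\bar\h_t$ also gives
\[
\frac{\y_t(\bth_\alpha)-\y_t(\bth_\beta)}{\delta}
=\bar\h_t'(\pp_0;\w)+\rr_h+O(\|\ee\|),
\]
and $\bar\h_t'(\pp_0;\w)$ is the first column of $\Y(t)$.

Consider any sequence of pairs $(\alpha,\beta)$ with $\alpha\to0$ along which $\rr_0$, $\rr_f(t)$, and $\rr_h(t)$ tend to zero for each $t$. Dominated convergence in \eqref{eq:gronwall} gives $\ee\to\zero$ uniformly, and then Step 1 gives
\begin{equation}\label{eq:two}
\frac{\bPhi(\bth_\alpha)-\bPhi(\bth_\beta)}{\alpha-\beta}\to\widehat\Ups_{\dd}\,\dd.
\end{equation}
For $\beta=0$, the three remainders tend to zero by the definition of the directional derivative. As $\|\widehat\Ups_{\dd}\dd\|\ge\sigma\|\dd\|>0$, this proves (i).

\emph{Step 3: proof of (ii).} Fix $t$, and let $\g$ be $\bar\f_t$ or $\bar\h_t$, both of which inherit \eqref{eq:semi}. A Lipschitz function of one variable is the integral of its derivative, so the corresponding remainder equals
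\begin{equation}\label{eq:avg}
\frac1\delta\int_0^\delta\big[\g'(\pp_\beta+s\w;\w)-\g'(\pp_0;\w)\big]\,ds.
\end{equation}
Step 2 showed that $\pp_\beta=\pp_0+\beta\w+o(\beta)$. Hence $\pp_\beta+s\w=\pp_0+\gamma\vv$, where $\gamma=\beta+s\in(0,\alpha)$ and $\vv\to\w$ as $\alpha\downarrow0$, uniformly in $\beta\in[0,\alpha)$ and $s\in(0,\delta)$. If $\g$ is $L$-Lipschitz near $\pp_0$, the integrand in \eqref{eq:avg} has norm at most
\[
\|\g'(\pp_0+\gamma\vv;\vv)-\g'(\pp_0;\vv)\|+2L\|\vv-\w\|.
\]
This tends to zero uniformly, by \eqref{eq:semi} and homogeneity. The same argument applies to $\rr_0$, with $\f_0$, $\bth_\beta$, and $\dd$ in place of $\g$, $\pp_\beta$, and $\w$.

Thus \eqref{eq:two} holds along every sequence with $0\le\beta<\alpha\to0$. Its limit is nonzero, so there is an $\epsilon>0$ such that $\bPhi(\bth_\alpha)\ne\bPhi(\bth_\beta)$ whenever $0\le\beta<\alpha<\epsilon$. This gives (P2). \qed

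\end{document}
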